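# Attainable convergence rates of distributed algorithms with preset step-sizes for non-convex optimization over time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how much communication distributed non-convex optimization needs when step-sizes are chosen without knowledge of the time-varying network. We consider all linear first-order algorithms with preset step-sizes, allowing time-varying coefficients, unlimited memory and network-dependent mixing. The error is the squared stationarity residual, averaged over the points where gradients are evaluated, in the worst case over problems of any dimension. With at least one communication round per iteration, we prove that no such algorithm attains the rate $O(1/t)$ in $t$ rounds on every uniformly connected network. In contrast, $O(\omega(t)/t)$ is attainable for every non-decreasing unbounded $\omega$, also with a common convex non-smooth regularizer. Finally, a quadratic example determines, up to an absolute constant, the communication needed by linear-span algorithms whose average takes gradient steps of constant size.

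## I. Introduction

In many learning and control problems, agents minimize a sum of non-convex local costs over links that come and go. They seldom know how long they may stay disconnected, so algorithms that need no network parameter are attractive. Jiang, Zeng, Sun and Chen [1] gave such an algorithm. Following the multi-step consensus scheme of [2], it takes any constant step-size $\alpha<1/L$ and communicates $k$ times at iteration $k$. Its mean squared residual is $O(1/T)$ after $T$ iterations, hence $O(1/\sqrt t)$ after $t$ rounds. This note determines how far the growing consensus stage can be shortened.

Faster rates are available when the network is known. Gradient tracking [3], [4] with a number of consensus steps tuned to the network attains $O(1/t)$ for fixed problem and network parameters [5], [6]. Network-independent step-sizes are possible for convex problems on fixed graphs [7]. Increasing consensus stages are studied in [8], and [9] obtains $O(1/t)$ up to a logarithmic factor on row-stochastic time-varying graphs.

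The existing negative results do not settle whether one algorithm can attain $O(1/t)$ on all networks. The complexity bounds of [6], [10] only force the constant in $O(1/t)$ to depend on the network. The counterexamples in [9], [11], [12] concern particular algorithms. The closest of them is in [12], where decentralized gradient descent diverges on a strongly convex sum with one concave term. The rate bounds of [13] concern time-invariant algorithms.

The contributions are as follows.

- We prove a lower bound for all linear algorithms with preset step-sizes (Definition 3.1). Suppose such an algorithm has the rate $O(1/T)$, with constant $C$, when all agents hold the same cost. To keep the rate $O(1/T)$ with *any* constant on a certain $B$-periodic network of $m$ agents, it must average $\Omega(mB/C^2)$ rounds per iteration. This holds for problems with bounded gradients and a convex global objective, in unrestricted dimension.
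- We show that tracking with any consensus stage whose length tends to infinity keeps the rate $O(1/T)$, without bounded gradients or subgradients. Hence, for preset algorithms that communicate at every iteration and for non-decreasing $\omega$, the rate $O(\omega(t)/t)$ is attainable on all networks if and only if $\omega$ is unbounded.
- For linear-span algorithms whose average takes gradient steps of size $\alpha\le1/L$, as in [1], we show that $\Theta(\alpha LmB)$ rounds per iteration are necessary and sufficient on smooth problems. Here the coefficients may depend on the data.

Section II collects preliminaries, and Section III defines the problem and the algorithms. Section IV proves the first two contributions, Section V proves the third, and Section VI concludes.

## II. Preliminaries

### A. Mathematical notations & graph theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $a_+=\max\{a,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A bar denotes an average over the $m\ge2$ agents. In round $t=1,2,\dots$, the agents communicate over an undirected graph with symmetric weight matrix $A(t)$, whose positive off-diagonal entries are the edges. A message moves along at most one edge per round.

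### B. Proximal operator and Lipschitz envelope

For a closed proper convex function $h$, let
$$\operatorname{prox}_{\alpha,h}(v)=\operatorname*{argmin}_x\Big\{h(x)+\frac1{2\alpha}\|x-v\|^2\Big\}.$$
This map is nonexpansive, and $x=\operatorname{prox}_{\alpha,h}(v)$ satisfies $(v-x)/\alpha\in\partial h(x)$. We also need the classical Lipschitz (Pasch–Hausdorff) envelope.

**Proposition 2.1.** Let $U$ be convex and $M$-smooth, with conjugate $U^*$ and $\|\nabla U(0)\|\le r$. Then
$$U^{[r]}(x)=\max_{\|s\|\le r}\{\langle s,x\rangle-U^*(s)\}$$
is convex, $M$-smooth and $r$-Lipschitz. It has the same value and gradient as $U$ wherever $\|\nabla U(x)\|\le r$.

*Proof.* The restriction of $U^*$ to the ball is closed, proper and $1/M$-strongly convex. Its conjugate is therefore $M$-smooth, with the maximizer as its gradient. The unconstrained maximizer is $\nabla U(x)$, which gives the last claim. ∎

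## III. Problem Description and Distributed Solver

The agents start from $x_{i,0}=0$ and solve
$$\min_{x\in\mathbb R^n}f(x)=g(x)+h(x),\qquad g=\frac1m\sum_{i=1}^mg_i. \tag{1}$$

**Assumption 3.1.** Each $g_i$ is $L$-smooth, $h$ is closed, proper and convex, and $\Delta=f(0)-\inf f<\infty$.

**Assumption 3.2.** Each $A(t)$ is doubly stochastic. Its diagonal entries and all its positive entries are at least some $\eta>0$. For some $B\ge1$, the union of the graphs over any $B$ consecutive rounds is connected.

The set of agents holding a message grows in every window of $B$ rounds until it contains everyone. Hence flooding reaches all agents within $(m-1)B$ rounds.

Our lower bounds use one periodic network $\mathcal N_B$. Its graph is the path $1,\dots,m$ with edge weights $1/3$ when $B$ divides $t$, and $A(t)=I$ otherwise.

In iteration $k\ge0$, agent $i$ evaluates $\nabla g_i(x_{i,k})$, takes part in $c_k\ge0$ rounds, and forms $x_{i,k+1}$. The schedule $(c_k)$ is fixed in advance, and $t(k)=c_0+\dots+c_{k-1}$. We measure stationarity by
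$$E_k=\frac1m\sum_{i=1}^m\operatorname{dist}^2\big(0,\nabla g(x_{i,k})+\partial h(x_{i,k})\big).$$

Fix $G>0$. Let $\mathcal P$ be the class of problems, of any finite dimension, such that $h=0$, each $g_i$ is $L$-smooth with $\|\nabla g_i\|\le G$, $f$ has a minimizer, and $\Delta\le G^2/L$. These problems satisfy the assumptions of [1]. The mean of $E_0,\dots,E_{T-1}$ is $O(1/T)$ uniformly over $\mathcal P$ exactly when, for some $C$ and all problems in $\mathcal P$,
$$\sum_{k=0}^\infty E_k\le CG^2. \tag{2}$$
For $h=0$ we have $E_k\le2\|\nabla f(\bar x_k)\|^2+\frac{2L^2}m\sum_i\|x_{i,k}-\bar x_k\|^2$. So (2) follows from the usual bounds on the gradient at the average and on the consensus error, such as those in [1].

**Definition 3.1.** A *linear-span algorithm* is one whose iterates, for $h=0$, satisfy
$$x_{i,k}=-\sum_{l<k}\sum_{j=1}^m\gamma_{ij}^{k,l}\nabla g_j(x_{j,l}), \tag{3}$$
where the scalar $\gamma_{ij}^{k,l}$ vanishes unless $i=j$ or a message can travel from $j$ to $i$ in rounds $t(l)+1,\dots,t(k)$. The algorithm has *preset step-sizes*, or is *preset*, if in addition:

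(a) the scalars $\gamma_{ij}^{k,l}$ depend neither on the cost functions nor on $n$;

(b) the sums $\beta_{k,l}=\sum_j\gamma_{ij}^{k,l}$ depend neither on $i$ nor on the network.

**Remark 3.1.** Because $A(t)\mathbf 1=\mathbf 1$, any algorithm built from gradient evaluations, multiplications by $A(t)$, and predetermined linear combinations common to all agents is preset. Examples are the algorithm of [1], decentralized gradient descent with any step-size sequence, gradient tracking, and their momentum variants. The coefficients may use $m$, $L$ and $G$. The individual $\gamma_{ij}^{k,l}$ may even depend on the whole graph sequence.

For the upper bound we use multi-step proximal gradient tracking, a minor variant of the recursion in [5]. Let $\Phi_k=A(t(k+1))\cdots A(t(k)+1)$, with $\Phi_k=I$ if $c_k=0$. Reading $s_{j,-1}$ and $\nabla g_j(x_{j,-1})$ as zero, set
$$\begin{aligned}
s_{i,k}&=\sum_j[\Phi_k]_{ij}\big(s_{j,k-1}+\nabla g_j(x_{j,k})-\nabla g_j(x_{j,k-1})\big),\\
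v_{i,k+1}&=\sum_j[\Phi_k]_{ij}x_{j,k}-\alpha s_{i,k},\\
x_{i,k+1}&=\operatorname{prox}_{\alpha,h}(v_{i,k+1}).
\end{aligned} \tag{4}$$
Each round carries two vectors. This algorithm is preset, with $\beta_{k,l}=\alpha$.

## IV. Main Result

When all agents hold the same cost $\varphi$, a preset algorithm gives $x_{i,k}=y_k$, where
$$y_k=-\sum_{l<k}\beta_{k,l}\nabla\varphi(y_l). \tag{5}$$
The lower bound has three steps. We show that (2) forces (5) to grow exponentially on a suitable $\varphi$. We hide this $\varphi$ inside a strongly convex distributed problem. We then make the gradients bounded.

In these steps we take $L=1$, by dividing the costs by $L$ and multiplying the coefficients by $L$. We also put $\lambda=1/100$. Replacing each cost $g_i$ by $s^2g_i(\cdot/s)$ preserves smoothness and multiplies the iterates and gradients of a preset algorithm by $s$. Thus, if (2) holds for identical costs in $\mathcal P$, then
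$$\sum_k\|\nabla\varphi(y_k)\|^2\le C\max\big\{\sup\|\nabla\varphi\|^2,\ \varphi(0)-\min\varphi\big\} \tag{6}$$
for every $1$-smooth $\varphi$ that has a bounded gradient and a minimizer.

The first lemma uses a chain in which each coordinate switches on the next, as in [14]. Our links grow geometrically. Moreover, each switch is made flat at all the iterates, so adding a link does not disturb the earlier coordinates.

**Lemma 4.1.** Suppose (6) holds with $C\ge1$, and let $\tau=3\cdot10^8C^2$. For every integer $T\ge\tau$, there is a $\lambda$-smooth $\varphi$ with $\|\nabla\varphi(0)\|\le1$ and $\max_{k\le T}\|y_k\|\ge2^{T/\tau-1}$.

*Proof.* Put $\sigma=\lambda/5$, $M=2C/\sigma=1000C$ and $\delta=1/(8\sqrt{4M+1})$. Define $p,q:\mathbb R\to\mathbb R$ by $p(0)=q(0)=0$ and
$$p'(w)=-\min\{|w|,(2-|w|)_+\},\qquad q'(w)=-(\delta-|w|)_+.$$
Then $|p|\le1$ and $|q|\le\delta^2/2$.

Call a $C^1$ function $\chi:\mathbb R\to[0,1]$ a *switch* if it equals $0$ for $|w|\le1/2$, equals $1$ for $|w|\ge1$, satisfies $|\chi'|\le1/(2\delta)$, and has a $1/(4\delta^2)$-Lipschitz derivative. Given switches $\chi_1,\dots,\chi_{d-1}$ and $\chi_0\equiv1$, define for $y=(y^1,\dots,y^d)$
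$$\varphi_d(y)=\sigma\sum_{b=1}^d4^b\big[p(w^b)+\chi_{b-1}(w^{b-1})q(w^b)\big],\qquad w^b=2^{-b}y^b.$$

(a) *Bounds for any choice of switches.* We have
$$\partial_b\varphi_d=\sigma2^b\big[p'(w^b)+\chi_{b-1}(w^{b-1})q'(w^b)+4\chi_b'(w^b)q(w^{b+1})\big], \tag{7}$$
where the last term is absent for $b=d$. The gradient is Lipschitz. Almost everywhere its Jacobian is symmetric and tridiagonal, with diagonal entries bounded by $5\sigma/2$ and off-diagonal entries bounded by $\sigma$. Hence $\varphi_d$ is $\lambda$-smooth.

The bracket in (7) is bounded by $1+\delta$, so $\|\nabla\varphi_d\|^2\le2\sigma^24^d$. Also $\varphi_d(0)=0$, $|\varphi_d|\le2\sigma4^d$ and $\|\nabla\varphi_d(0)\|=2\sigma\delta$. Clipping each $w^b$ to $[-2,2]$ leaves the value unchanged, so a minimizer exists. Applying (6) and keeping only the last partial derivative gives
$$\sum_k\big[p'(w_k^d)+\chi_{d-1}(w_k^{d-1})q'(w_k^d)\big]^2\le M. \tag{8}$$

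(b) *Choice of the switches.* Suppose $\varphi_d$ has been built, and run (5) on it. By (8), at most $4M$ indices $k$ have $|w_k^d|\in[1/2,1]$. Let
$$Z=[0,\tfrac12]\cup[1,\infty)\cup\{|w_k^d|:k\ge0\},\qquad H=\int_0^1\operatorname{dist}(s,Z)\,ds.$$
The set $[0,\infty)\setminus Z$ consists of at most $4M+1$ intervals of total length $1/2$. An interval of length $\ell$ contributes $\ell^2/4$ to $H$. Therefore $\operatorname{dist}(s,Z)\le\sqrt H$ for $s\ge0$, and the Cauchy–Schwarz inequality gives $H\ge1/(16(4M+1))=4\delta^2$. It follows that
$$\chi_d(w)=\frac1H\int_0^{|w|}\operatorname{dist}(s,Z)\,ds$$
is a switch, and $\chi_d'(w_k^d)=0$ for all $k$.

By (7) and induction on $k$, the first $d$ coordinates of the run on $\varphi_{d+1}$ equal the run on $\varphi_d$. Thus $w_k^b$ is the same for all $d\ge b$.

(c) *Counting.* Let $\mathcal K_0=\{0,1,\dots\}$ and $\mathcal K_d=\{k:|w_k^d|\ge1\}$. If $k\in\mathcal K_{d-1}\setminus\mathcal K_d$, the bracket in (8) equals $-\max\{\delta,|w_k^d|\}$. Consequently,
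$$|\mathcal K_{d-1}\setminus\mathcal K_d|\le M/\delta^2=64M(4M+1)\le\tau.$$
At most $d\tau$ indices therefore lie outside $\mathcal K_d$. For $d=\lfloor T/\tau\rfloor$, some $k\in\{0,\dots,T\}$ belongs to $\mathcal K_d$. With $\varphi=\varphi_d$, this gives $\|y_k\|\ge2^d$. ∎

The next lemma ties geometrically weighted copies of $\varphi$ into a chain anchored at the origin. The anchor makes the sum strongly convex, but the last copy does not feel it in time. Splitting the couplings by parity between distant agents is a device from [15], [16].

**Lemma 4.2.** Let $\varphi:\mathbb R^d\to\mathbb R$ be $\lambda$-smooth, let $T\ge1$, and put $J=\lfloor4t(T)/(mB)\rfloor+3$. There are costs $g_i$ on $\mathbb R^{dJ}$ and a linear map $\pi:\mathbb R^{dJ}\to\mathbb R^d$ of norm $2^J$ with the following properties.

(a) Each $g_i$ is $31\lambda$-smooth, $g_i+\frac\lambda2\|\cdot\|^2$ is convex, and $\|\nabla g_i(0)\|\le\|\nabla\varphi(0)\|$. The average $f$ is $\lambda$-strongly convex.

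(b) Every linear-span algorithm with the given schedule, run on $\mathcal N_B$, satisfies
$$\pi\nabla g_i(x_{i,k})=\nabla\varphi(\pi x_{i,k})\qquad\text{for all $i$ and all }k\le T. \tag{9}$$

*Proof.* Let $\mathcal V_0$ and $\mathcal V_1$ be the first and last $\lceil m/3\rceil$ agents on the path. Their distance is $m+1-2\lceil m/3\rceil\ge m/4$. Write $x=(x^1,\dots,x^J)$ with $x^b\in\mathbb R^d$, and set $x^0=0$. For $a\in\{0,1\}$, define
$$\Psi(x)=\sum_{b=1}^J4^{-b}\varphi(2^bx^b),\qquad Q_a(x)=12\lambda\sum_{\substack{1\le b\le J\\ b\equiv a\ (\mathrm{mod}\ 2)}}\big\|x^b-\tfrac12x^{b-1}\big\|^2.$$
Let $g_i=\Psi+Q_a$ for $i\in\mathcal V_a$, and $g_i=\Psi$ for the other agents. Let $\pi x=2^Jx^J$.

(a) The function $\Psi$ is $\lambda$-smooth, and $\|\nabla\Psi(0)\|\le\|\nabla\varphi(0)\|$. The terms of $Q_a$ involve disjoint blocks, so $Q_a$ is convex and $30\lambda$-smooth, with $\nabla Q_a(0)=0$. By the triangle inequality, $(Q_0+Q_1)(x)\ge3\lambda\|x\|^2$. This quadratic form enters $f$ with weight at least $1/3$. Hence $f$ is $(2\lambda-\lambda)$-strongly convex.

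(b) Consider the increasing subspaces
$$\mathcal X_b=\{x:2^bx^b=2^{b+1}x^{b+1}=\dots=2^Jx^J\},\qquad1\le b<J.$$
Block $b$ of $\nabla\Psi(x)$ is $2^{-b}\nabla\varphi(2^bx^b)$. So $\nabla\Psi$ preserves each $\mathcal X_b$, and $\pi\nabla\Psi(x)=\nabla\varphi(\pi x)$.

For $x\in\mathcal X_b$, all couplings of index greater than $b$ vanish. Then $\nabla Q_a(x)$ is supported on the first $b$ blocks if $b\equiv a$, and on the first $b-1$ blocks otherwise. Thus, for $x\in\mathcal X_b$:

- $\pi\nabla g_i(x)=\nabla\varphi(\pi x)$ for all $i$;
- $\nabla g_i(x)\in\mathcal X_b$ unless $i\in\mathcal V_{b\bmod2}$;
- $\nabla g_i(x)\in\mathcal X_{b+1}$ for all $i$, provided $b+1<J$.

Let $k_b\le\infty$ be the first iteration at which some evaluated gradient lies outside $\mathcal X_b$. By (3), the second property and induction on $k$, if $x_{i,k}\notin\mathcal X_b$, then a message can travel from $\mathcal V_{b\bmod2}$ to $i$ in rounds $t(k_b)+1,\dots,t(k)$.

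Suppose $k_{b+1}$ is finite. At that iteration all iterates lie in $\mathcal X_{b+1}$. An agent whose gradient leaves $\mathcal X_{b+1}$ must belong to $\mathcal V_{(b+1)\bmod2}$, and its iterate must lie outside $\mathcal X_b$. So a message can cross between the two groups in rounds $t(k_b)+1,\dots,t(k_{b+1})$. These rounds therefore include at least $m/4$ multiples of $B$.

It follows that either $k_{J-1}=\infty$ or $t(k_{J-1})\ge(J-2)mB/4>t(T)$. In both cases all iterates up to $T$ lie in $\mathcal X_{J-1}$, and the first property gives (9). ∎

These problems have unbounded gradients. A single truncation is not enough, because one large excursion is compatible with (2). The following proposition produces arbitrarily many excursions under one gradient bound.

**Proposition 4.1.** Fix a preset algorithm and a network. Suppose that for every $\varepsilon>0$ there are $31\lambda$-smooth costs such that each $g_i+\frac\lambda2\|\cdot\|^2$ is convex, $f$ is $\lambda$-strongly convex, $\|\nabla g_i(0)\|\le\varepsilon$ for all $i$, and some iterate has norm greater than $1$. Then $\sum_kE_k$ is unbounded over the problems in $\mathcal P$ whose objective is convex with a unique minimizer.

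*Proof.* By scaling, take $G=3$. To convex $62\lambda$-smooth functions $U_1,\dots,U_m$, associate the problem
$$g_i=U_i-\tfrac12\bar U,\qquad f=\tfrac12\bar U. \tag{10}$$
Its costs are $1$-smooth and its objective is convex. If the $U_i$ are $2$-Lipschitz, then $\|\nabla g_i\|\le3$. The problems in the hypothesis have this form, with $U_i=g_i+f$.

(a) *One block.* For $\varepsilon\le\lambda/10$, replace these $U_i$ by $U_i^{[1]}$, and call the resulting problem (10) an *$\varepsilon$-block*. On the unit ball, $\|\nabla U_i\|\le2\varepsilon+62\lambda<1$, so nothing changes there. Hence the run on the block also leaves the unit ball.

The block's objective $f$ is convex, and it is $\lambda$-strongly convex on that ball. It has a unique minimizer, of norm at most $\varepsilon/\lambda$, and $\Delta\le\varepsilon^2/(2\lambda)$. In particular, the block belongs to $\mathcal P$. Convexity along rays and Proposition 2.1 give, for all $x$ and $j$,
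$$\|\nabla f(x)\|\ge\lambda\min\{\|x\|,1\}-\varepsilon,\qquad\|\nabla U_j^{[1]}(x)\|\le\min\{1,2\varepsilon+\|x\|\}. \tag{11}$$
So every block has an iteration with $E_k\ge\lambda^2/(4m)$.

If some block has $\sum_kE_k=\infty$, we are done. Otherwise $E_k\to0$ for every block, and (11) gives
$$\limsup_{k\to\infty}\max_i\|x_{i,k}\|\le\varepsilon/\lambda. \tag{12}$$
Moreover, $\|\nabla g_i(x)\|\le\varepsilon+\|x\|$ and (3) imply
$$\max_i\|x_{i,k}\|\le D_k\varepsilon, \tag{13}$$
where $D_k$ depends only on $k$ and the coefficients $\gamma$.

(b) *Many blocks.* Fix $N\ge1$. We choose blocks $b=1,\dots,N$ with $\varepsilon_b\le\lambda/(10N)$, and times $0=K_0<\dots<K_N$, so that all iterates of block $b$ have norm at most $1/(2N)$ unless $K_{b-1}<k<K_b$. Given $K_{b-1}$, first choose $\varepsilon_b$ by (13), and then choose $K_b$ by (12).

On the product of the $N$ spaces, let $W_j$ be the sum of the blocks' functions $U_j^{[1]}$, each acting on its own variables. Since the coefficients do not depend on the problem, the run on the problem associated with $(W_j)$ is the product of the $N$ runs.

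At each iteration, at most one block is inside its time window. By (11), every other block contributes a gradient of norm at most $1/N$. Hence $\|\nabla W_j(x_{i,k})\|^2\le1+1/N<4$ for all $i,j,k$. Replacing each $W_j$ by $W_j^{[2]}$ therefore changes neither the run nor any $E_k$.

We also have $\|\nabla W_j\|<2$ near the product of the blocks' minimizers. That point is thus the unique minimizer of the new convex objective, and $\Delta\le\sum_b\varepsilon_b^2/(2\lambda)\le1$. The new problem lies in $\mathcal P$ and satisfies $\sum_kE_k\ge N\lambda^2/(4m)$. ∎

We can now state the lower bound for general $L$.

**Theorem 4.1.** Suppose a preset algorithm satisfies (2), with $C\ge1$, on all problems in $\mathcal P$ with identical local costs. Let $\tau=3\cdot10^8C^2$, and run the algorithm on $\mathcal N_B$.

(a) For each integer $T\ge\tau$, there are $L$-smooth costs with $\|\nabla g_i(0)\|\le G$ and an $(L/100)$-strongly convex average such that
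$$\max_{k\le T}\min_i\|x_{i,k}\|\ge\frac GL\,2^{\,T/\tau-4t(T)/(mB)-4}.$$

(b) If
$$\liminf_{k\to\infty}\frac{t(k)}k<\frac{mB}{4\tau},$$
then (2) fails on $\mathcal P$ for every constant. It fails even on the problems whose objective is convex with a unique minimizer.

*Proof.* Apply Lemma 4.2 to the function of Lemma 4.1. By (3), (9), Definition 3.1(b) and induction, $\pi x_{i,k}=y_k$ for all $i$ and $k\le T$. Thus $\|x_{i,k}\|\ge2^{-J}\|y_k\|$, and scaling gives (a).

Under the condition in (b), the exponent in (a) is unbounded in $T$. Scaling these problems down, and using Lemma 4.2(a), we obtain the hypothesis of Proposition 4.1. ∎

**Remark 4.1.** For fixed $C\ge2$, the order $mB$ is optimal. With $c_k=(m-1)B$, the agents can flood their gradients and perform exact gradient descent with step-size $1/L$. This gives (2) with $C=2$ on every network with connectivity interval $B$. The algorithm is preset if, on slower networks, an agent substitutes its own gradient for any that has not arrived. We do not claim that the dependence on $C$ is optimal.

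Next we show that arbitrarily slow growth of the consensus stage is enough. Let $\rho_k=\|\Phi_k-\frac1m\mathbf 1\mathbf 1^{\top}\|\le1$. By the flooding argument, every product of $(m-1)B$ consecutive weight matrices has all entries at least $\eta^{(m-1)B}$. Such a product is a convex combination of $\frac1m\mathbf 1\mathbf 1^{\top}$, with weight $\eta^{(m-1)B}$, and a doubly stochastic matrix. Hence
$$\rho_k\le\big(1-\eta^{(m-1)B}\big)^{\lfloor c_k/((m-1)B)\rfloor},$$
and $c_k\to\infty$ implies $\rho_k\to0$.

**Theorem 4.2.** Suppose Assumptions 3.1 and 3.2 hold, $0<\alpha\le1/L$, and $c_k\to\infty$. Choose $K\ge1$ with $\rho_k\le1/25$ for all $k\ge K$, and put $\zeta^2=\frac1m\sum_i\|\nabla g_i(0)-\nabla g(0)\|^2$. Then algorithm (4) satisfies
$$\sum_{k=1}^\infty\Big(E_k+\frac1{\alpha^2m}\sum_i\|x_{i,k}-\bar x_k\|^2\Big)\le2\cdot307^K\Big(\frac\Delta\alpha+4\zeta^2\Big).$$

*Proof.* As in [1], let $z_k=\operatorname{prox}_{\alpha,h}(\bar v_k)$ for $k\ge1$. Set $z_0=0$, $u_0=0$, and
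$$u_k^2=\frac1m\sum_i\|v_{i,k}-\bar v_k\|^2,\qquad e_k^2=\frac1m\sum_i\|s_{i,k}-\bar s_k\|^2,\qquad d_k=\|z_{k+1}-z_k\|.$$
By nonexpansiveness,
$$\frac1m\sum_i\|x_{i,k}-\bar x_k\|^2\le\frac1m\sum_i\|x_{i,k}-z_k\|^2\le u_k^2. \tag{14}$$
Double stochasticity gives $\bar s_k=\frac1m\sum_i\nabla g_i(x_{i,k})$. Therefore
$$\bar v_{k+1}=z_k-\alpha\nabla g(z_k)+\xi_k,\qquad\|\xi_k\|\le2u_k. \tag{15}$$
Using $(\bar v_{k+1}-z_{k+1})/\alpha\in\partial h(z_{k+1})$ and the smoothness of $g$, we get
$$f(z_{k+1})\le f(z_k)-\frac{d_k^2}{2\alpha}+\frac{2u_kd_k}\alpha\le f(z_k)-\frac{d_k^2}{4\alpha}+\frac{4u_k^2}\alpha.$$
Summation yields
$$\sum_{k\le T}d_k^2\le4\alpha\Delta+16\sum_{k\le T}u_k^2. \tag{16}$$

By (4) and (14), we have $e_0\le\zeta$ and
$$u_{k+1}\le\rho_ku_k+\alpha e_k\quad(k\ge0),\qquad e_k\le\rho_k\big(e_{k-1}+L(u_k+d_{k-1}+u_{k-1})\big)\quad(k\ge1).$$
Let $a_0=0$, $a_{k+1}=u_{k+1}+\alpha e_k$ and $\theta_k=a_k^2+a_{k-1}^2+d_{k-1}^2$. Then $a_1\le2\alpha\zeta$ and, for $k\ge1$,
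$$a_{k+1}^2\le\rho_k^2(3a_k+2a_{k-1}+2d_{k-1})^2\le17\rho_k^2\theta_k.$$
Put $P_T=\alpha\Delta+\sum_{k\le T}a_k^2$. By (16), $\sum_{k=1}^T\theta_k\le18P_T$, so $P_{T+1}\le307P_T$ for $T\ge1$. For $T\ge K$, we also have $P_{T+1}\le P_K+\frac{306}{625}P_T$. It follows that
$$P_\infty\le2P_K\le2\cdot307^{K-1}(\alpha\Delta+4\alpha^2\zeta^2). \tag{17}$$

Finally, the vector $v_{i,k}-x_{i,k}+\alpha\nabla g(x_{i,k})$ belongs to $\alpha(\nabla g(x_{i,k})+\partial h(x_{i,k}))$. By (15), it equals
$$(v_{i,k}-\bar v_k)+\xi_{k-1}+(z_{k-1}-x_{i,k})+\alpha\big(\nabla g(x_{i,k})-\nabla g(z_{k-1})\big).$$
Hence $\alpha^2E_k\le(3u_k+2u_{k-1}+2d_{k-1})^2\le17\theta_k$. Together with (14), this bounds the sum in the theorem by $307P_\infty/\alpha^2$, and (17) completes the proof. ∎

We now express both results in communication rounds. For a schedule with all $c_k\ge1$, let $T(t)=\max\{k:t(k)\le t\}$. On a given network, define for $t\ge c_0$
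$$\mathcal R(t)=\sup_{\mathcal P}\ \frac1{T(t)}\sum_{k<T(t)}E_k.$$

**Theorem 4.3.** Fix $m\ge2$ and a non-decreasing function $\omega:\{0,1,\dots\}\to[1,\infty)$. The following are equivalent.

(a) Some preset algorithm with all $c_k\ge1$ has $\mathcal R(t)=O(\omega(t)/t)$ on every network satisfying Assumption 3.2, with a constant that may depend on the network.

(b) $\omega(t)\to\infty$.

*Proof.* Assume (b), and run (4) with $\alpha=1/L$ and $c_k=\lceil\omega(k)\rceil$. On $\mathcal P$ we have $\zeta\le G$ and $E_0\le G^2$, so Theorem 4.2 gives (2). For $T=T(t)\le t$,
$$t<t(T+1)\le(T+1)c_T\le4T\omega(t).$$
Thus $1/T\le4\omega(t)/t$, which proves (a).

Conversely, assume (a) with $\omega$ bounded. On each network there is then a constant $C\ge1$ such that, for all large $T$ and all problems in $\mathcal P$,
$$\sum_{k<T}E_k\le CG^2\frac T{t(T)}\le CG^2. \tag{18}$$
So (2) holds on every network.

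Fix one network and its constant $C$. The scalar problem in which every $g_i'(x)$ equals $Lx-G$ clipped to $[-G,G]$ lies in $\mathcal P$ and has $E_0=G^2$. Hence (18) gives $t(T)/T\le C$ for all large $T$. Choose $B>4\tau C/m$. By Theorem 4.1(b), the bound (2) fails on $\mathcal N_B$ for every constant, a contradiction. ∎

**Remark 4.2.** The rate of [1] corresponds to $\omega(t)=\sqrt t$. By Theorem 4.2, this factor can be replaced by any non-decreasing unbounded one for the full non-smooth problem (1), still without network knowledge. Theorem 4.3 shows that preset algorithms cannot remove it, already for two agents and $h=0$.

## V. Example

For $h=0$, the analysis in [1, Lemma IV.1] rests on the identity
$$\bar x_{k+1}=\bar x_k-\frac\alpha m\sum_{i=1}^m\nabla g_i(x_{i,k}). \tag{19}$$
Algorithm (4) shares it, as does any local gradient step with corrections that sum to zero over the agents. For these algorithms an explicit quadratic problem gives the right order in $\alpha$ as well, even when the coefficients depend on the data.

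**Theorem 5.1.** Let $h=0$ and $0<\alpha\le1/L$.

(a) Fix a schedule and $T\ge1$. There are $L$-smooth quadratic costs, with $\|\nabla g_i(0)\|\le G$ and an $(L/100)$-strongly convex average, on which every linear-span algorithm satisfying (19) on $\mathcal N_B$ has
$$\|\bar x_T\|\ge\frac GL\big(2^{\alpha LT/100}-1\big)2^{-4t(T)/(mB)}.$$
If $\liminf_kt(k)/k<\alpha LmB/400$, this worst-case bound grows exponentially along a subsequence.

(b) Given $m$ and $B$, there is a linear-span algorithm with $\lim_kt(k)/k\le16\alpha LmB$ that satisfies (19) and $\sum_kE_k\le6\Delta/\alpha$ under Assumptions 3.1 and 3.2 with this $B$.

*Proof.* (a) Take $L=G=1$, and apply Lemma 4.2 to $\varphi(y)=-\lambda y^2/2-y$. Since $\varphi'$ is affine, (9) and (19) give $\pi\bar x_{k+1}=(1+\alpha\lambda)\pi\bar x_k+\alpha$. Hence
$$\|\bar x_T\|\ge2^{-J}\,\frac{(1+\alpha\lambda)^T-1}\lambda.$$
The claim follows from $1+s\ge2^s$ on $[0,1]$ and $1/\lambda\ge8$. The same argument applies to the rescaled costs for general $L$ and $G$.

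(b) If $\alpha L>1/8$, perform exact gradient descent by flooding, which gives $\sum_kE_k\le2\Delta/\alpha$. Otherwise, use the corrected local steps of [17] in epochs of $N=\lfloor1/(4\alpha L)\rfloor\ge2$ iterations.

An epoch starts at a common point $w$, and its first iteration floods the gradients at $w$. Each agent takes $N$ steps
$$x_i\leftarrow x_i-\alpha\big(\nabla g_i(x_i)-\nabla g_i(w)+\nabla f(w)\big).$$
The last iteration floods the results and replaces them by their average $w^+$. Identity (19) holds, and the number of rounds per iteration is $2(m-1)B/N\le16\alpha LmB$.

By induction, after $j\le N$ steps we have $\|x_i-w\|\le2j\alpha\|\nabla f(w)\|$, and so $L\|x_i-w\|\le\frac12\|\nabla f(w)\|$. Thus $w^+=w-N\alpha(\nabla f(w)+e)$ with $\|e\|\le\frac12\|\nabla f(w)\|$. Smoothness gives
$$f(w^+)\le f(w)-\tfrac38N\alpha\|\nabla f(w)\|^2.$$
Each iteration of the epoch has $E_k\le\frac94\|\nabla f(w)\|^2$. Summing over the epochs proves the bound. ∎

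## VI. Conclusion

For linear algorithms with preset step-sizes, the rate $O(1/T)$ on all uniformly connected networks requires the average length of the consensus stage to tend to infinity. With tracking, arbitrarily slow growth suffices. The lower bounds use problems of unbounded dimension and count every point at which a gradient is evaluated. They do not address best-iterate guarantees or step-sizes adapted during the run. It remains open whether Theorem 4.3 holds in a fixed dimension, and whether $C^2$ can be replaced by $C$ in Theorem 4.1.
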